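# A short proof of the $O(\tau^2)$ residual bound for discrete-time Zhang dynamics near the solution path

Claude

*Autonomous unpublished manuscript*

**Abstract** Tracking the minimizer of a changing objective is a recurring task in online computation. For this task, Jin and Zhang proposed a discrete-time Zhang dynamics (DTZD) model with sampling gap $\tau$ and step-size $h$. Their main theorem asserts that the maximum steady-state residual error (MSSRE) is $O(\tau^2)$ for $0<h<2$, and that for $h=1$ this bound holds from the second update. Here both assertions are derived from one Taylor estimate for a function of one variable, in which the time derivative cancels. The proof takes a few lines under the two assumptions that the original argument uses tacitly: a uniform bound on the variation of the derivative of the gradient, and updates of length $O(\tau)$. One induction then dispenses with the assumption on the updates. If the inverse Hessian and suitable derivatives are bounded where the gradient is small, and $\tau$ is small, the MSSRE is $O(\tau^2)$ whenever the residual once falls below a threshold independent of $\tau$. For $h=1$, the bound then holds from the second update if the residual after the first is $O(\tau)$. An example shows that both assertions can fail for arbitrary initial states.

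**Keywords** Time-varying nonlinear optimization · Zhang dynamics · Discrete-time · Residual error · Taylor's formula

## 1 Introduction

Optimization problems whose data change while they are being solved arise in robotics, control and signal processing. A method built for a fixed objective generally lags behind the moving minimizer by a distance proportional to the sampling gap $\tau$, and many methods use prediction to reduce this lag. In [2], Piepmeier, McMurray and Lipkin applied a dynamic quasi-Newton method to visual servoing. In [3], Baumann studied Newton's method for path following on manifolds. In [4], Simonetto et al. proved $O(\tau^2)$ tracking bounds for strongly convex problems, for algorithms that follow each prediction by a separate correction. Predictions that extrapolate past objectives and past iterates were analyzed by Bastianello, Carli and Simonetto [5] and by Kamijima, Marumo and Takeda [6], respectively.

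The discrete-time Zhang dynamics (DTZD) model of Jin and Zhang [1] combines prediction and correction in one linear solve, and multistep variants were later studied in [7, 8]. The main discrete-time result, Theorem 4 of [1], makes two assertions about the residual, that is, the gradient at the current iterate:

1) for every step-size $h\in(0,2)$, the maximum steady-state residual error (MSSRE) is $O(\tau^2)$;
2) for $h=1$, the residual is $O(\tau^2)$ from the second update on.

The argument in [1] expands a backward difference, expands the new residual, merges the remainders and sums a geometric series. In merging the remainders it takes the updates to be $O(\tau)$, referring to [2]. This property depends on the residual being small, which is the point at issue, and it can fail.

The proof given here lets time run forward along the update and backward at the frozen state, and adds the two gradients. The Taylor remainder of this sum is exactly the error in the residual recursion. Both assertions follow at once under the tacit assumptions of [1]. Under local bounds on the objective, one induction replaces the assumption on the updates by a condition on a single residual.

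The model and the recursion with factor $1-h$ are due to [1]. The combination of a forward and a backward sample is related to the second differences that measure extrapolation error in [5]. The induction is the classical local argument for Newton-type methods [9], which is also used for tracking in [4]. The contribution of this note is the exact identity (6) and the short, complete proof that results from it.

Five sections follow. Section 2 states the problem and recalls the continuous-time model, and Section 3 gives the DTZD model. Section 4 contains the theorems and their proofs. Section 5 tests the hypotheses on examples, and Section 6 concludes.

## 2 Problem formulation and continuous-time solution

This section fixes the notation and recalls the origin of the model.

### 2.1 Problem formulation

Let $f:\mathbb R^n\times[0,\infty)\to\mathbb R$ be twice continuously differentiable. The problem is

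$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x,t),\qquad t\ge0. \tag{1}$$

Write $\mathbf g=\partial f/\partial\mathbf x$, $H=\partial\mathbf g/\partial\mathbf x$ and $\mathbf g_t=\partial\mathbf g/\partial t$. Let $D\mathbf g=[H,\ \mathbf g_t]$ be the Jacobian of $\mathbf g$ in $(\mathbf x,t)$. Norms are Euclidean norms and the induced operator norms.

### 2.2 Continuous-time model

With linear activation and a gain $\gamma>0$, the continuous-time model of [1] is

$$H(\mathbf x,t)\,\dot{\mathbf x}=-\gamma\,\mathbf g(\mathbf x,t)-\mathbf g_t(\mathbf x,t). \tag{2}$$

It says that $\mathrm d\mathbf g/\mathrm dt=-\gamma\mathbf g$ along a solution, so the residual decays like $\exp(-\gamma t)$ by construction. The question is how much of this decay survives sampling.

## 3 Discrete-time solution

Put $t_k=k\tau$, and for iterates $\mathbf x_k$ write

$$\mathbf e_k=\mathbf g(\mathbf x_k,t_k),\qquad H_k=H(\mathbf x_k,t_k),\qquad \mathbf d_k=\mathbf x_{k+1}-\mathbf x_k .$$

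Apply Euler's method to (2), replace $\mathbf g_t$ by a backward difference, and set $h=\gamma\tau$. This gives the DTZD model, equation (14) of [1]:

$$H_k\mathbf d_k=\mathbf g(\mathbf x_k,t_{k-1})-(1+h)\,\mathbf e_k,\qquad k\ge1. \tag{3}$$

The first update is $H_0\mathbf d_0=-h\mathbf e_0$. An update is defined when $H_k$ is nonsingular. As in [1], $h\in(0,2)$ is held fixed as $\tau$ varies, and we put

$$q=|1-h|<1 .$$

The MSSRE is $\limsup_{k\to\infty}\|\mathbf e_k\|$. An upper limit is used because the limit need not exist (Example 2).

## 4 Theoretical analyses and results

Let $S_k$ be the union of the two segments that join $(\mathbf x_k,t_k)$ to $(\mathbf x_{k+1},t_{k+1})$ and to $(\mathbf x_k,t_{k-1})$. All the results rest on the following estimate.

**Lemma 1** *Let $k\ge1$. If (3) holds and $D\mathbf g$ is $L$-Lipschitz on $S_k$, then*

$$\|\mathbf e_{k+1}-(1-h)\mathbf e_k\|\le \frac L2\left(\|\mathbf d_k\|^2+2\tau^2\right). \tag{4}$$

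*Proof* For $0\le s\le1$, let

$$\psi(s)=\mathbf g(\mathbf x_k+s\mathbf d_k,\ t_k+s\tau)+\mathbf g(\mathbf x_k,\ t_k-s\tau). \tag{5}$$

The two time derivatives cancel at $s=0$, so $\psi'(0)=H_k\mathbf d_k$. Hence, by (3),

$$\psi(1)-\psi(0)-\psi'(0)=\mathbf e_{k+1}+\mathbf g(\mathbf x_k,t_{k-1})-2\mathbf e_k-H_k\mathbf d_k=\mathbf e_{k+1}-(1-h)\mathbf e_k. \tag{6}$$

The two segments have squared lengths $\|\mathbf d_k\|^2+\tau^2$ and $\tau^2$, so $\|\psi'(s)-\psi'(0)\|\le Ls\,(\|\mathbf d_k\|^2+2\tau^2)$. Integrating over $[0,1]$ gives (4). □

The first theorem is Theorem 4 of [1], with the assumptions behind its $O$-symbols written out.

**Theorem 1** *Let $0<h<2$ and $m\ge1$. Suppose that the iterates are defined and that, for all $k\ge m$, $D\mathbf g$ is $L$-Lipschitz on $S_k$ and $\|\mathbf d_k\|\le c\tau$. Put $C_1=L(c^2+2)/(2(1-q))$. Then*

$$\|\mathbf e_k\|\le C_1\tau^2+q^{k-m}\|\mathbf e_m\|\qquad(k>m).$$

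*In particular, the MSSRE is at most $C_1\tau^2$. If $h=1$ and $m=1$, then $\|\mathbf e_k\|\le C_1\tau^2$ for all $k\ge2$.*

*Proof* By (4), $\|\mathbf e_{k+1}\|-C_1\tau^2\le q\,(\|\mathbf e_k\|-C_1\tau^2)$ for $k\ge m$. Apply this $k-m$ times. □

*Remark 1* This completes the proof in the setting of [1]. It needs no error estimate for the backward difference, no merging of remainders and no series. It also uses no bound on $H^{-1}$ or $\mathbf g_t$, and no convexity.

The assumption $\|\mathbf d_k\|\le c\tau$ concerns the whole orbit and cannot be checked in advance. To remove it, we use the following condition on $f$ alone.

**Condition (A)** There are constants $r,M,B,L>0$ such that, at every point $\mathbf z=(\mathbf x,t)$ with $\|\mathbf g(\mathbf z)\|\le r$:

- $H(\mathbf z)$ is nonsingular and $\|H^{-1}(\mathbf z)\|\le M$;
- on the part of the domain within distance $r$ of $\mathbf z$, $\|\mathbf g_t\|\le B$ and $D\mathbf g$ is $L$-Lipschitz.

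Given (A) and $h$, define

$$a=LM^2h^2,\qquad b=L(1+M^2B^2),\qquad \lambda=\frac{1+q}2,\qquad C=\frac b{1-\lambda}.$$

Choose first $\rho\in(0,r]$ and then $\tau_0>0$ so small that

$$q+a\rho\le\lambda,\qquad C\tau_0^2\le\rho,\qquad hM\rho+(1+MB)\tau_0\le r. \tag{7}$$

None of these constants depends on $\tau$ or on the initial state.

**Theorem 2** *Assume (A), $0<h<2$ and $\tau\le\tau_0$. If $\|\mathbf e_m\|\le\rho$ for some $m\ge1$, then all later iterates are defined, and*

$$\|\mathbf e_k\|\le\lambda^{k-m}\|\mathbf e_m\|+(1-\lambda^{k-m})\,C\tau^2\qquad(k\ge m). \tag{8}$$

*In particular, the MSSRE is at most $C\tau^2$. If $h=1$, then also $\|\mathbf e_k\|\le a\|\mathbf e_m\|^2+C\tau^2$ for all $k>m$. Thus, for $h=1$ and small $\tau$, a first residual $\|\mathbf e_1\|=O(\tau)$ gives $\|\mathbf e_k\|=O(\tau^2)$ uniformly in $k\ge2$.*

*Proof* Suppose that $k\ge1$ and $\|\mathbf e_k\|\le\rho$, so that (A) applies at $(\mathbf x_k,t_k)$. Since $\tau\le r$, we have $\|\mathbf g(\mathbf x_k,t_{k-1})-\mathbf e_k\|\le B\tau$, and (3) gives

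$$\|\mathbf d_k\|\le M\left(h\|\mathbf e_k\|+B\tau\right).$$

By (7), $\|\mathbf d_k\|+\tau\le r$, so Lemma 1 applies. Using $(u+v)^2\le2u^2+2v^2$, we obtain

$$\|\mathbf e_{k+1}\|\le q\|\mathbf e_k\|+a\|\mathbf e_k\|^2+b\tau^2\le\lambda\|\mathbf e_k\|+(1-\lambda)\,C\tau^2. \tag{9}$$

The right side is a weighted average of two numbers that are at most $\rho$. Hence $\|\mathbf e_{k+1}\|\le\rho$, and (8) follows by induction.

If $h=1$, then $q=0$, and the first inequality in (9) gives $\|\mathbf e_{m+1}\|\le a\|\mathbf e_m\|^2+C\tau^2$. By the second, no later residual exceeds $\max\{\|\mathbf e_{m+1}\|,C\tau^2\}$. □

*Remark 2* The condition on $\mathbf e_m$ loses nothing for the steady-state assertion. If the MSSRE is $O(\tau^2)$, then for small $\tau$ it is below $\rho$, and so some $\|\mathbf e_m\|$ is below $\rho$. Under (A), Theorem 2 therefore covers every case in which that assertion is true.

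*Remark 3* Suppose that $H\succeq\mu I$ everywhere, with $\mu>0$, and let $\mathbf x^*(t)$ be the minimizer of (1). Then $\|\mathbf x-\mathbf x^*(t)\|\le\|\mathbf g(\mathbf x,t)\|/\mu$, so the residual bounds also bound the tracking error. The same inequality shows that (A) holds whenever $\mathbf g$ is $C^2$, with $\mathbf g_t$ and the second derivatives of $\mathbf g$ bounded within a fixed distance of the graph of $\mathbf x^*$. This includes the usual setting of [4].

The last theorem identifies initial states to which Theorem 2 applies. Consider the damped Newton iteration for the problem frozen at $t=0$:

$$\mathbf y_0=\mathbf x_0,\qquad \mathbf y_{k+1}=\mathbf y_k-hH^{-1}(\mathbf y_k,0)\,\mathbf g(\mathbf y_k,0). \tag{10}$$

**Theorem 3** *Assume (A) and $0<h<2$, and fix $\mathbf x_0$. The following hold for all sufficiently small $\tau$, where the bound on $\tau$ may depend on $\mathbf x_0$.*

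1) *If (10) is defined and $\mathbf g(\mathbf y_k,0)\to0$, then the MSSRE is at most $C\tau^2$.*
2) *If $h=1$, $\mathbf y_1$ is defined and $\mathbf g(\mathbf y_1,0)=0$, then $\|\mathbf e_k\|\le(aB^2+C)\tau^2$ for all $k\ge2$.*

*Both statements apply when $\mathbf x_0$ minimizes $f(\cdot,0)$. They apply to every $\mathbf x_0$ when $f(\cdot,0)$ is quadratic with nonsingular Hessian.*

*Proof* Choose $m\ge1$ with $\|\mathbf g(\mathbf y_m,0)\|<\rho$. At $\tau=0$ the DTZD model is (10). By continuity, $\mathbf x_1,\dots,\mathbf x_m$ are defined and $\|\mathbf e_m\|<\rho$ for small $\tau$, so Theorem 2 gives 1).

In 2), $\mathbf x_1=\mathbf y_1$, so (A) gives $\|\mathbf e_1\|=\|\mathbf g(\mathbf y_1,\tau)-\mathbf g(\mathbf y_1,0)\|\le B\tau$ for $\tau\le r$. Apply Theorem 2 with $m=1$.

In both of the special cases, $\mathbf g(\mathbf y_k,0)=(1-h)^k\mathbf g(\mathbf x_0,0)$, which verifies the hypotheses. □

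## 5 Verification by examples

Three examples, all treated analytically, show the role of the hypotheses.

### 5.1 Example 1: the initial state cannot be arbitrary

Take $n=1$ and $f(x,t)=\sqrt{1+x^2}$, a textbook example for the divergence of Newton's method [10, Sect. 1.2]. This function is smooth and bounded below, its Hessian is positive everywhere, and (A) holds with $r=1/2$. For every $\tau$, the model is

$$x_{k+1}=\left(1-h(1+x_k^2)\right)x_k .$$

If $h(1+x_0^2)\ge2$, then $|x_k|$ never decreases, and

$$|e_k|^2=1-\frac1{1+x_k^2}\ge1-\frac h2\qquad\text{for all }k.$$

So, for each $h\in(0,2)$, the first assertion fails on an unbounded set of initial states. For $h=1$ we have $x_2=x_0^9$ independently of $\tau$, so the second assertion fails for every fixed $x_0\ne0$. Theorem 4 of [1] is therefore false if it is read with no condition on the orbit or the initial state.

### 5.2 Example 2: the order is exact and uniform bounds are needed

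For $f(x,t)=(x-\varphi(t))^2/2$, identity (6) reads

$$e_{k+1}-(1-h)e_k=-\left(\varphi(t_{k+1})-2\varphi(t_k)+\varphi(t_{k-1})\right).$$

If $\varphi(t)=\sin t$, then (A) holds and the right side equals $4\sin^2(\tau/2)\sin t_k$. The grid passes within $\tau/2$ of every maximum of the sine, and $1+q\le2$. Hence, for small $\tau$, the MSSRE is at least $2\sin^2(\tau/2)\cos(\tau/2)\sim\tau^2/2$, and the exponent 2 cannot be improved. For $h=1$ and small $\tau$, the sequence $|e_k|$ has no limit.

If $\varphi(t)=t^3$ and $h=1$, then $e_{k+1}=-6t_k\tau^2$, which is unbounded. Smoothness without uniform bounds therefore does not suffice.

### 5.3 Example 3: a test problem of Jin and Zhang

In problem (29) of [1], $\mathbf g(\mathbf x,t)=A(t)\mathbf x-\mathbf p$, where $\mathbf p$ is constant and $A(t)$ is block diagonal with blocks

$$\begin{bmatrix}8&2\sin t\\ 2\sin t&4\end{bmatrix}\succeq2I .$$

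If $\|\mathbf g\|\le1$, then $\|\mathbf x\|\le(1+\|\mathbf p\|)/2$. Since $A$ and its derivatives are bounded, (A) holds with $r=1$. The objective is quadratic in $\mathbf x$, so Theorem 3 gives both assertions for every initial state and all sufficiently small $\tau$. This agrees with the $O(\tau^2)$ behavior reported in Table 4 of [1].

## 6 Conclusions

The error in the residual recursion of the DTZD model has been identified as the Taylor remainder of the single function (5). This proves both assertions of Jin and Zhang's theorem under the assumptions tacit in their argument. Under Condition (A) and for small $\tau$, one induction replaces the assumption on the updates by the requirement that one residual be at most $\rho$. For $h=1$, the bound from the second update follows when the first residual is $O(\tau)$. The examples show that some condition on the initial state is unavoidable and that the order $\tau^2$ is exact.
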